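\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,natbib}
\usepackage[a4paper,margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\kl}{\operatorname{KL}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[From coupling bounds to exact $f$-divergences]{From coupling bounds to exact $f$-divergences for Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Couplings give upper bounds on the divergence between the law $\mu_t$ of a Markov chain Monte Carlo iterate and its target $\pi$. The slack in these bounds does not disappear with more simulation. We show that couplings give exact values once they are combined with the time reversal of the sampler. Our main result is a random integer, computed at a given state $y$, whose expectation is the normalized Radon--Nikodym derivative $(\dd\mu_t/\dd\pi)(y)$, provided that the coupling can meet each path with positive probability. This integer is a return time in the sense of Kac. It requires no normalizing constant and no sample from $\pi$, and its cost, averaged over $y\sim\pi$, is at most $3t+1$ steps in any dimension. We deduce unbiased estimators of the total variation distance and of the importance weight $\dd\pi/\dd\mu_t$. For every $f$-divergence, under moment conditions, we obtain an unbiased estimator and a sequence of non-asymptotic upper bounds decreasing to the true value. Finally, if $L$ attempts suffice to meet a path with probability $1-\varepsilon$, we estimate the total variation distance to accuracy $2\varepsilon$ from about $L/\varepsilon^2$ paths. This is optimal up to logarithms among simulation-based algorithms.
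\end{abstract}
\maketitle

\section{Introduction}
\subsection{Couplings and convergence diagnostics}
A Markov chain Monte Carlo (MCMC) algorithm starts from a distribution $\mu_0$ and repeatedly applies a kernel $K$ that leaves the target $\pi$ invariant. Theory measures its progress by a divergence between $\pi$ and the law $\mu_t=\mu_0K^t$ of the current state. A user who wants to choose a burn-in, or to compare two samplers, would like to know this number. Early proposals estimated it from transition densities or kernel density estimates \citep{roberts92,yu,brooks}, which becomes impractical as the dimension grows.

Couplings offer a route that scales much better \citep{johnson,jacob}. If $X$ is the chain of interest and $Y$ is a stationary copy coupled to it, then
\begin{equation}\label{eq:coupling}
\|\mu_t-\pi\|_{\tv}\le \Prob(X_t\ne Y_t).
\end{equation}
\citet{biswas} obtain a computable version by replacing $Y$ with a lagged chain; see also \citet{craiu}. \citet{cd} extend the scope of couplings to general $f$-divergences. Their weight harmonization scheme attaches importance weights to many parallel chains and averages the weights of chains that meet. The result is an upper bound in the limit of infinitely many chains, which \citet{phan} sharpen by coupling larger groups.

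None of these methods targets the divergence itself. A large bound may come from a slow sampler or from a poor coupling, and the output does not say which. Better couplings help \citep{papp}, but for some chains every Markovian coupling is far from optimal. Harmonization loses more: on a Gaussian example that mixes in $O(\log d)$ steps, its limiting Kullback--Leibler bound needs order $d$ steps to become small. Section~\ref{sec:examples} shows both effects.

As \citet{cd} point out, all $f$-divergences, and the importance sampling correction from $\mu_t$ to $\pi$, would be available if one knew the Radon--Nikodym derivative between the two laws. They regard it as intractable. We show that it has a simple unbiased estimator.

\subsection{Contributions}
To evaluate the density of $\mu_t$ at a state $y$, we run a chain backwards from $y$ and couple to it a path started from $\mu_0$. If this path does not end at $y$, we return zero. Otherwise we freeze it, move the starting point of the other chain by MCMC, and count the moves until a chain started there meets the frozen path again. This \emph{return count} has the following properties.
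\begin{enumerate}
\item Its mean is exactly $(\dd\mu_t/\dd\pi)(y)$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:rn}). As long as meetings are possible, the quality of the coupling affects only its variance.
\item For every $f$, it gives upper bounds on the $f$-divergence which decrease to the true value as soon as the first is finite. For total variation, the first is already at most the right side of \eqref{eq:coupling} (Theorem~\ref{thm:bounds}).
\item It gives unbiased estimators of divergences and of the normalized weight $\dd\pi/\dd\mu_t$, with no lag and no stationary sample (Theorem~\ref{thm:unbiased}).
\item It estimates total variation at a cost that depends on the state space only through the number of attempts needed to meet a path. This cost is nearly optimal (Theorems~\ref{thm:cost} and~\ref{thm:lower}).
\end{enumerate}

The closest earlier construction is the diffusion bridge sampler of \citet{bs} and \citet{bfs}. They couple a forward diffusion to a time-reversed one, and correct the resulting bridge by counting independent auxiliary diffusions until one hits it. In the corrected version of their method these diffusions start from the invariant law. The special case of our identity in which independent draws from $\pi$ are available is implicit in their change of measure. In MCMC such draws are precisely what is missing, and our main idea is to replace them with a return time, using the formula of \citet{kac}. Coupling along a reversed path also underlies the perfect sampler of \citet{fill}. Kac's formula has been used to estimate stationary probabilities on countable spaces \citep{lee} and to design samplers \citep{douc}. We know of no earlier coupling-based estimator that is exact for the divergences of $\mu_t$.

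Section~\ref{sec:meet} introduces divergences and repeated meetings, and Section~\ref{sec:algo} defines the return count. Section~\ref{sec:theory} states the results, Section~\ref{sec:examples} works out three examples, and Section~\ref{sec:discussion} discusses limitations. Proofs are in the Supplement.

\subsection{Notations and assumptions}
The state space $\mathcal X$ is Polish, the horizon $t\ge1$ is fixed, and $\mu_0$ is arbitrary. The time reversal $K^*$ is defined by $\pi(\dd x)K(x,\dd y)=\pi(\dd y)K^*(y,\dd x)$. We let $R$ be any $\pi$-invariant kernel, for instance $K$, and call it ergodic if the stationary $R$-chain is an ergodic process.

For $s=1,\dots,t$, let $\bar K_s$ be a coupling of $K$ with itself. It can be disintegrated in two ways:
\begin{equation}\label{eq:follow}
\bar K_s(x,y,\dd x',\dd y')=K(y,\dd y')\,F_s(x,y,y';\dd x')=K(x,\dd x')\,F'_s(x,y,x';\dd y').
\end{equation}
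A chain that moves according to $F_s$ or $F_s'$ is said to \emph{follow} the other one. The next assumption is in force throughout.

\begin{assumption}\label{ass:sim}
We can sample from $\mu_0$, $K$, $K^*$, $R$, $F_s$ and $F'_s$.
\end{assumption}

A \emph{step} is one draw from one of these kernels. For a reversible sampler $K^*=K$, and for a deterministic-scan Gibbs sampler $K^*$ is the opposite scan. The usual couplings draw one move and then build the other from it, so they already have the form \eqref{eq:follow}. Metropolis--Hastings rejections are handled in Section~\ref{subsec:mh}. We write $\E[\xi;A]=\E[\xi\one_A]$ and set $0\cdot\infty=0$.

\section{Divergences and repeated meetings}\label{sec:meet}
\subsection{$f$-divergences}
Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$, and write $f(0)$ for its limit at $0$. Suppose that $\pi\ll\mu$, and that $\mu=h\pi+\nu$ with $\nu$ singular with respect to $\pi$. The $f$-divergence is
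\begin{equation}\label{eq:Df}
D_f(\pi\|\mu)=\int\Phi(1,h)\,\dd\pi+f(0)\,\nu(\mathcal X),\qquad \Phi(a,b)=b\,f(a/b).
\end{equation}
The function $\Phi$ is jointly convex and homogeneous of degree one. Adding a multiple of $u-1$ to $f(u)$ leaves $D_f$ unchanged, so we always take $f\ge0$. We set $g(u)=uf(1/u)$, which is also convex, non-negative and zero at $1$.

The choices $f(u)=|u-1|/2$, $u\log u-u+1$ and $(u-1)^2$ give $\|\mu-\pi\|_\tv$, $\kl(\pi\|\mu)$ and $\chi^2(\pi\|\mu)$. The choices $u-1-\log u$ and $(u-1)^2/u$ give $\kl(\mu\|\pi)$ and $\chi^2(\mu\|\pi)$.

\subsection{Meeting one path with many chains}\label{subsec:forward}
The following experiment is used only in the analysis. Let $X=X_{0:t}$ be a $K$-chain started from $\mu_0$, and let $(Z_n)_{n\ge0}$ be an independent stationary $R$-chain. Given these, let $Y^0,Y^1,\dots$ be independent paths, where $Y^n$ starts at $Z_n$ and follows $X$. Each pair $(X,Y^n)$ is then a coupled pair $(X,Y)$ started from $\mu_0\otimes\pi$. Define
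\[
I_n=\one\{Y^n_t=X_t\},\qquad p(X)=\Prob(I_0=1\mid X),\qquad H=\inf\{n\ge1:I_n=1\}.
\]
Thus $H$ is the number of attempts needed to meet the path $X$. The right side of \eqref{eq:coupling} equals $\Prob(H>1)$, so the coupling inequality is useful only if the first attempt usually succeeds. Our method will be useful whenever $H$ is of moderate size. We write
\[
\beta=\Prob(H=\infty),\qquad v=\beta+2\,\E[H-1;\,H<\infty].
\]

A single coupling sees each path $X$ with weight $p(X)$ instead of $1$. To recover $\mu_t$ we must divide by $p(X)$, which is an integral against $\pi$.

\section{Density estimation via return times}\label{sec:algo}
\subsection{The return count}
Given $X$, the sequence $(I_n)$ is stationary. If it is ergodic, Kac's formula says that the mean waiting time from one success to the next is $1/p(X)$. When a meeting has just occurred, we already hold a success with the correct conditional law. It therefore suffices to wait for the next one.

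\begin{algo}[Return count $N$ at a state $y$]\label{alg:N}\leavevmode
\begin{enumerate}
\item \emph{Run backwards.} Set $Y_t=y$. For $s=t,\dots,1$, draw $Y_{s-1}\sim K^*(Y_s,\cdot)$.
\item \emph{Follow forwards.} Draw $X_0\sim\mu_0$. For $s=1,\dots,t$, draw $X_s\sim F_s(X_{s-1},Y_{s-1},Y_s;\cdot)$. If $X_t\ne y$, return $N=0$.
\item \emph{Wait for a second meeting.} Set $Z_0=Y_0$. For $n=1,2,\dots$:
\begin{itemize}
\item draw $Z_n\sim R(Z_{n-1},\cdot)$ and set $Y_0^n=Z_n$;
\item for $s=1,\dots,t$, draw $Y^n_s\sim F'_s(X_{s-1},Y^n_{s-1},X_s;\cdot)$;
\item if $Y^n_t=y$, return $N=n$.
\end{itemize}
\end{enumerate}
\end{algo}

The algorithm takes $2t+(t+1)N$ steps. We write $\Prob_y,\E_y$ when its input is $y$, and $\Prob_\pi,\E_\pi$ when the input is drawn from $\pi$. Let
\[
h(y)=\E_y[N],\qquad q(y)=\Prob_y(N>0).
\]

\subsection{Interpretation and usage}
Averaging independent counts at $y$ estimates the density $h(y)$. To handle $1/h$ and $\log h$, it is better to group the counts into \emph{blocks}. A block repeats Algorithm~\ref{alg:N} at $y$ until the output is non-zero, and records the number of runs $G$ and the last output $S$. If $q(y)>0$, then $G$ and $S$ are independent under $\Prob_y$, both are at least $1$, and
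\begin{equation}\label{eq:block}
\E_y[G]=1/q(y),\qquad \E_y[S]=h(y)/q(y).
\end{equation}
We write $\bar G_m,\bar S_m$ for the averages over $m$ independent blocks. The ratio $\bar G_m/\bar S_m$ is a positive, consistent estimator of $1/h(y)$.

\section{Theoretical results}\label{sec:theory}
\subsection{Exactness of the return count}
The main identity holds for every kernel and every coupling.

\begin{theorem}[Return-count identity]\label{thm:main}
For every $n\ge1$ and every measurable $A\subset\mathcal X$,
\begin{equation}\label{eq:main}
\int_A\Prob_y(N\ge n)\,\pi(\dd y)=\Prob(X_t\in A,\ H=n).
\end{equation}
In particular, $h$ is the density with respect to $\pi$ of the measure $\Prob(X_t\in\cdot\,,\ H<\infty)$, and
\[
\E_\pi[N]=1-\beta,\qquad \Prob_\pi(N=0)=\Prob(X_t\ne Y_t),\qquad \E_\pi[(N-1)^2]=v.
\]
Algorithm~\ref{alg:N} terminates almost surely for $\pi$-almost every $y$, and takes at most $3t+1$ steps on average under $\Prob_\pi$. If $R$ is ergodic, then $\{H=\infty\}=\{p(X)=0\}$ almost surely.
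\end{theorem}

So the count recovers the mass of every path that can be met, however unlikely the meeting. The next assumption allows some paths not to be met, such as that of a Metropolis--Hastings chain that has never left its starting point. It holds with $\mathcal S=\emptyset$ when $R$ is ergodic, $p(X)>0$ almost surely and $\pi\ll\mu_t$.

\begin{assumption}\label{ass:reach}
We have $\pi\ll\mu_t$, and there is a known $\pi$-null set $\mathcal S$ such that $X_t\in\mathcal S$ almost surely on $\{H=\infty\}$.
\end{assumption}

\begin{corollary}[Unbiased Radon--Nikodym derivative]\label{cor:rn}
Under Assumption~\ref{ass:reach}, the Lebesgue decomposition of $\mu_t$ is $\mu_t=h\pi+\mu_t(\cdot\cap\mathcal S)$, with $\mu_t(\mathcal S)=\beta$ and $h,q>0$ $\pi$-almost everywhere. In particular, if $\beta=0$,
\[
\E_y[N]=\frac{\dd\mu_t}{\dd\pi}(y)\quad\text{for $\pi$-almost every }y,\qquad \int\E_y[N-1]\,\mu_t(\dd y)=\chi^2(\mu_t\|\pi).
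\]
\end{corollary}

The last identity is already an exact diagnostic: run the sampler for $t$ steps, compute the return count at its final state, and subtract one.

\subsection{From densities to diagnostics}
For a general $f$, we draw one count $N$ at $y$. If it is non-zero we draw $m$ further independent blocks. Set
\[
\hat D_m=\one\{N>0\}\,\Phi(\bar G_m,\bar S_m),\qquad U_m=\E_\pi[\hat D_m]+\beta f(0).
\]
The first term of $U_m$ can be approximated by averaging along an ordinary MCMC run, and $\beta=\Prob(X_t\in\mathcal S)$ by forward simulation. Write $\nabla f(n)=f(n)-f(n-1)$ for $n\ge2$ and $\nabla f(1)=0$. Define $\nabla g$ in the same way, with $\nabla g(\infty)=f(0)$.

\begin{theorem}[Bounds decreasing to the divergence]\label{thm:bounds}
Under Assumption~\ref{ass:reach}, for every $f$ and $m\ge1$,
\begin{equation}\label{eq:chain}
D_f(\pi\|\mu_t)\le U_{m+1}\le U_m\le U_1\le\E_\pi[\nabla f(G)]+\E[\nabla g(H)].
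\end{equation}
If $U_1<\infty$, then $U_m\to D_f(\pi\|\mu_t)$. Computing $\hat D_m$ takes at most $(m+1)(3t+1)$ steps on average under $\Prob_\pi$. Moreover, $U_m\le D_f(\pi\|\mu_t)+e_m$, where
\[
e_m=\sqrt{v\,\E_\pi[G]/m}\ \text{ for }\kl(\pi\|\mu_t),\quad
e_m=\sqrt{v/m}\ \text{ for }\kl(\mu_t\|\pi),\quad
e_m=v/m\ \text{ for }\chi^2(\mu_t\|\pi).
\]
\end{theorem}

For total variation the right side of \eqref{eq:chain} equals $\Prob(X_t\ne Y_t)$. The outer inequality therefore extends \eqref{eq:coupling} to all $f$-divergences, and increasing $m$ removes its slack. The right side is finite for $\kl(\pi\|\mu_t)$ if $\E_\pi[\log G]<\infty$, and for $\chi^2(\pi\|\mu_t)$ if $\E_\pi[G]<\infty$. For the two reversed divergences the same holds with $H$ in place of $G$.

\subsection{Unbiased estimation without stationary samples}
We now remove the bias due to finite $m$, and take the input $y$ from $\mu_t$ rather than $\pi$. We use the randomized multilevel device of \citet{rhee} and \citet{blanchet}. Let $\psi\ge0$ be convex and let $\xi_1,\xi_2,\dots$ be independent copies of a random vector $\xi$. Draw $\Lambda\ge1$ independently, with $\Prob(\Lambda=l)=2\cdot3^{-l}$. Let $\xi'$ and $\xi''$ be the averages of the two halves of $\xi_1,\dots,\xi_{2^\Lambda}$, and set
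\begin{equation}\label{eq:debias}
\hat\psi[\xi]=\psi(\xi_1)-\frac{3^\Lambda}{2}\left\{\frac{\psi(\xi')+\psi(\xi'')}2-\psi\Big(\frac{\xi'+\xi''}2\Big)\right\}.
\end{equation}
We apply this to $\Phi$, to $\psi_0(u)=1/u$ on $[1,\infty)$, and to the following convex functions on $[0,\infty)$:
\[
\psi_1(u)=\max(2-u,1),\qquad \psi_2(u)=\begin{cases}2-u&u\le1,\\1/u&u>1.\end{cases}
\]

\begin{theorem}[Unbiased weights and divergences]\label{thm:unbiased}
Let Assumption~\ref{ass:reach} hold. Draw $y\sim\mu_t$ by running the sampler, and compute each term or factor below from its own independent runs of Algorithm~\ref{alg:N} at $y$.
\begin{enumerate}
\item[(i)] Let $W=G\,\hat\psi_0[S]$, with $W=0$ if $y\in\mathcal S$. Then $\E_y[W]=(\dd\pi/\dd\mu_t)(y)$ almost surely.
\item[(ii)] Let $T=\hat\psi_1[N]-\hat\psi_2[N]$, with $T=1$ if $y\in\mathcal S$. Then $\E|T|\le8$ and $\E[T]=\|\mu_t-\pi\|_\tv$.
\item[(iii)] Let $\hat D=\hat\Phi[(G,S)]\,\hat\psi_0[S]$, with $\hat D=f(0)$ if $y\in\mathcal S$. If $\beta f(0)<\infty$ and
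\begin{equation}\label{eq:integrable}
\int h(y)\,\E_y[f(G)+g(S)]\,\pi(\dd y)<\infty,
\end{equation}
then $\hat D$ is integrable and $\E[\hat D]=D_f(\pi\|\mu_t)$.
\end{enumerate}
Condition \eqref{eq:integrable} holds if $f(n)+g(n)=O(n^2)$ and $\E_\pi[G^3]+\E[H^2;H<\infty]<\infty$. All three estimators terminate almost surely. Their expected cost is finite if $v$ and $\E_\pi[G]$ are finite.
\end{theorem}

Unlike the harmonized weights of \citet{cd}, the weight $W$ carries no unknown constant and does not involve $\dd\pi/\dd\mu_0$. It can, however, be negative.

\subsection{The cost of estimating total variation}
For total variation we can give a finite-sample guarantee with a deterministic budget, without Assumption~\ref{ass:reach}. Fix an integer $L\ge1$. Given independent counts $N_1,N_2,\dots$ at $y$, define
\[
J_m=\min\Big\{j\ge1:\ j=m\ \text{ or }\ \sum_{i\le j}\min(N_i,L)\ge m\Big\},\qquad V_m=1-J_m/m.
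\]
We combine these variables by multilevel Monte Carlo \citep{giles}.

\begin{algo}[Total variation to accuracy $\varepsilon$]\label{alg:tv}
Let $\ell=\lceil\log_2(6/\varepsilon)\rceil$, $m_l=4^lL$ and $n_l=\lceil324(\ell+1)4^{-l}\varepsilon^{-2}\rceil$. For $l=0,\dots,\ell$, average $n_l$ independent copies of $V_{m_l}-V_{m_{l-1}}$, where $V_{m_{-1}}=0$. Each copy uses a fresh $y\sim\mu_t$, and the same counts for both terms. Return the sum $\hat T$ of these averages.
\end{algo}

\begin{theorem}[Dimension-free cost]\label{thm:cost}
For all $L\ge1$ and $\varepsilon\in(0,1/2]$,
\[
\E\big[(\hat T-\|\mu_t-\pi\|_\tv)^2\big]^{1/2}\le\varepsilon+\Prob(H>L).
\]
Algorithm~\ref{alg:tv} can be run in at most $C\,tL\,\varepsilon^{-2}\log^2(1/\varepsilon)$ steps, where $C$ is a universal constant.
\end{theorem}

The coupling inequality locates the distance in an interval of length $\Prob(H>1)$. Theorem~\ref{thm:cost} replaces this by $\Prob(H>L)$, at a cost linear in $L$. By \eqref{eq:main}, the remainder $\Prob(H>L)=1-\E_\pi[\min(N,L)]$ is a bounded stationary expectation and can itself be monitored. The dependence on $L$ and $\varepsilon$ cannot be improved beyond logarithmic factors.

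\begin{theorem}[Lower bound]\label{thm:lower}
Let $0<\varepsilon\le1/32$ and $L\ge6\log(1/\varepsilon)$. Consider an algorithm that knows $\mu_0$, $\pi$ and $R$, and accesses $K,K^*,F_1,F_1'$ only through at most $Q$ draws at adaptively chosen inputs. Suppose that it estimates $\|\mu_1-\pi\|_\tv$ with root mean square error at most $2\varepsilon$ on every finite reversible instance with $t=1$ and $\Prob(H>L)\le\varepsilon$. Then
\[
Q\ge\frac{L}{4608\,\varepsilon^2\log(1/\varepsilon)}.
\]
\end{theorem}

\subsection{Controlling the number of attempts}
It remains to relate $H$ and $G$ to familiar quantities. Part (ii) below concerns one-shot couplings \citep{rr,bourabee}, which first bring two chains close and then try to make them meet at the last step.

\begin{proposition}\label{prop:moments}
Suppose that $\|R\varphi\|_{L^2(\pi)}\le\lambda\|\varphi\|_{L^2(\pi)}$ whenever $\pi(\varphi)=0$, for some $\lambda<1$.
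\begin{enumerate}
\item[(i)] For $n\ge1$, $\Prob(H>n\mid X)\le\{1-p(X)\}\{1-(1-\lambda)p(X)\}^{n-1}$.
\item[(ii)] Suppose also that $K$ has a positive transition density and that $\bar K_t$ is a maximal coupling. Let $\kappa$ be the larger of $\E[\chi^2(K(X_{t-1},\cdot)\|K(Y_{t-1},\cdot))]$ and the same expression with $X$ and $Y$ exchanged. Then Assumption~\ref{ass:reach} holds with $\mathcal S=\emptyset$, and
\[
v\le\frac{2\kappa+\sqrt\kappa}{1-\lambda},\qquad \E_\pi[G]\le1+\kappa+\frac{\sqrt\kappa}2.
\]
\end{enumerate}
\end{proposition}

\section{Illustrations}\label{sec:examples}
\subsection{A Gaussian chain in high dimension}
We take the benchmark of \citet{cd} in general dimension $d$:
\[
\pi=\mathcal N(0,I_d),\qquad \mu_0=\mathcal N(10\cdot1_d,5I_d),\qquad K(x,\cdot)=\mathcal N(\rho x,(1-\rho^2)I_d),\quad 0<\rho<1.
\]
Let $R=K$, so that $\lambda=\rho$. Use common noise before time $t$ and a maximal coupling at time $t$. Then $X_{t-1}-Y_{t-1}=\rho^{t-1}(X_0-Y_0)$. Provided that $u=\rho^{2t}/(1-\rho^2)$ is at most $1/24$,
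\[
1+\kappa=\E\big[e^{u|X_0-Y_0|^2}\big]=(1-12u)^{-d/2}\exp\Big(\frac{100du}{1-12u}\Big)\le e^{212du}.
\]
The chain mixes in the window where $d\to\infty$ and $d\rho^{2t}\to c\in(0,\infty)$. There $t=O(\log d)$ and $\kl(\pi\|\mu_t)\to50c$. In this window $v$ and $\E_\pi[G]$ stay bounded, and $\Prob(H>L)\le v/(2L)$. Hence the number of paths needed in Theorem~\ref{thm:cost}, and the number of blocks needed in Theorem~\ref{thm:bounds}, depend only on $c$, $\rho$ and the required accuracy.

Compare this with any scheme that averages normalized weights $W^1,\dots,W^M$ within disjoint groups of size at most $b$ at each iteration. This covers the schemes of \citet{cd} and \citet{phan}. A group of total weight $w$ contributes at most $w\log w$ to $\sum_iW^i\log W^i$ before averaging, and at least $w\log(w/b)$ afterwards. The diagnostic $\sum_iW^i\log(MW^i)$ therefore falls by at most $\log b$ per iteration. As $M\to\infty$, its initial value tends to $\kl(\pi\|\mu_0)>10.4\,d$. So in the limit where it is a valid bound, it is at least $10.4\,d-t\log b$, and it diverges throughout the mixing window.

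\subsection{A chain for which every Markovian coupling is slow}
Let $\mathcal X$ be the set of lines through the origin of $\mathbb F_r^n$, with $n\ge3$. Let $K(x,\cdot)$ be uniform on the lines orthogonal to $x$, so that $\pi$ is uniform. Write $[j]=(r^j-1)/(r-1)$. There are $[n]$ states, each has $[n-1]$ neighbours, and two distinct states share $[n-2]$ neighbours. Hence
\[
K^2(x,\cdot)=(1-\lambda^2)\pi+\lambda^2\delta_x,\qquad \lambda^2=r^{n-2}/[n-1]^2\le r^{2-n}.
\]
The chain is thus within $r^{2-n}$ of $\pi$ after two steps. However, distinct states meet in one step with probability at most $[n-2]/[n-1]<1/r$. Every Markovian coupling therefore has $\Prob(X_t\ne Y_t)\ge(1-1/[n])(1-1/r)^t$, and \eqref{eq:coupling} suggests a burn-in of order $r$.

Now take $R=K$ and a maximal coupling at every step. A chain that follows $X$ meets it whenever its starting point is orthogonal to $X_1$, so $p(X)\ge[n-1]/[n]\ge1/(r+1)$. By Proposition~\ref{prop:moments}(i) and Theorem~\ref{thm:cost}, the distance at $t=2$ is found to accuracy $\varepsilon$ in $O(r\varepsilon^{-2}\log^3(1/\varepsilon))$ steps. For fixed $\varepsilon$, this is the order of a single meeting time.

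\subsection{Random-walk Metropolis and MALA}\label{subsec:mh}
These samplers have intractable rejection probabilities, which Algorithm~\ref{alg:N} never needs. We use the standard coupling, described for instance by \citet{cd}: the two Gaussian proposals are coupled by the reflection-maximal coupling, and a common uniform variable decides acceptance.

\begin{proposition}\label{prop:mh}
Let $\pi\propto\gamma$ have a positive density on $\mathbb R^d$. Let $K=R$ be a Metropolis--Hastings kernel with proposal $\mathcal N(m(x),\Sigma)$, where $\Sigma$ is non-singular, coupled as above. Then $K^*$, $F_s$ and $F'_s$ can be simulated, and $\{H=\infty\}=\{X_0=\dots=X_t\}$ almost surely.
\begin{enumerate}
\item[(i)] If $\mu_0=\delta_{x_0}$, Assumption~\ref{ass:reach} holds with $\mathcal S=\{x_0\}$.
\item[(ii)] If $\mu_0$ has a positive density, let $w=\gamma/\mu_0$ and draw $\zeta\sim\mu_0$ independently. With $Y$ the backward path of Algorithm~\ref{alg:N}, the variable $N+\one\{Y_0=\dots=Y_t\}\,w(\zeta)/w(y)$ has mean $(\dd\mu_t/\dd\pi)(y)$.
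\end{enumerate}
\end{proposition}

Parts (i) and (ii) of Theorem~\ref{thm:unbiased} use only that $N$ is a non-negative integer with the correct mean. They therefore also hold, with $\mathcal S=\emptyset$, for the corrected count after unbiased random rounding.

\section{Discussion}\label{sec:discussion}
\subsection{Summary}
A coupling that can be simulated conditionally on either chain, together with the time reversal of the sampler, gives an unbiased estimator of the density of $\mu_t$ with respect to $\pi$. An inefficient coupling then increases the variance of a diagnostic instead of biasing it. \citet{cd} suggested that a backward pass might improve their weights. Our results show that backward simulation can remove the slack altogether.

\subsection{Limitations}
The cost is governed by $H$, which can be large for two reasons. First, in high dimension $p(X)$ may be exponentially small when $t$ is well below the typical meeting time. Theorem~\ref{thm:lower} shows that simulation alone cannot avoid this cost in general. Second, $R$ may mix slowly. If $\pi$ has a mode that is rarely visited, the count remains unbiased, but only through rare long returns that a short run will miss. No general diagnostic is free of this difficulty \citep{agt,bbm}.

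We have proved integrability, but not finite variance, for the estimators of Theorem~\ref{thm:unbiased}. We have not carried out a numerical study.

\clearpage
\begin{center}{\Large\bfseries Supplementary Material}\end{center}
\renewcommand{\appendixname}{Supplement}
\appendix

\section{Proof of Theorem~\ref{thm:main} (Return-count identity)}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $y\sim\pi$. By the definition of $K^*$, the first stage of Algorithm~\ref{alg:N} produces a stationary $K$-chain $Y$. By the first equality in \eqref{eq:follow}, the pair $(X,Y)$ then has law
\[
\mu_0(\dd x_0)\,\pi(\dd y_0)\prod_{s=1}^t\bar K_s(x_{s-1},y_{s-1},\dd x_s,\dd y_s).
\]
By the second equality, this is also the law of $(X,Y^0)$ in Section~\ref{subsec:forward}. In that experiment $Z_0=Y^0_0$, and given $(X,Y^0)$ the variables $(Z_n,Y^n)_{n\ge1}$ are generated as in the third stage. Hence $(y,N)$ has the law of $(Y^0_t,I_0H)$.

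Given $X$, the sequence $(I_n)_{n\ge0}$ is stationary. As in the usual proof of Kac's formula,
\begin{align*}
\Prob(I_0=1,H\ge n\mid X)&=\Prob(I_1=\dots=I_{n-1}=0\mid X)-\Prob(I_0=\dots=I_{n-1}=0\mid X)\\
&=\Prob(H>n-1\mid X)-\Prob(H>n\mid X)=\Prob(H=n\mid X).
\end{align*}
Multiply by $\one\{X_t\in A\}$ and take expectations. Since $Y^0_t=X_t$ on $\{I_0=1\}$, this gives \eqref{eq:main}.

Summing \eqref{eq:main} over $n$ identifies $h$ and gives $\E_\pi[N]=1-\beta$. Termination and the cost bound follow. The case $n=1$ gives $\Prob_\pi(N=0)=\Prob(H>1)$. More generally, for non-decreasing $\varphi$ on the non-negative integers with $\varphi(0)=0$,
\begin{equation}\label{eq:moment}
\E_\pi[\varphi(N)]=\sum_{n\ge1}\{\varphi(n)-\varphi(n-1)\}\Prob_\pi(N\ge n)=\E[\varphi(H)-\varphi(H-1);\,H<\infty].
\end{equation}
Taking $\varphi(n)=n^2$ yields $\E_\pi[(N-1)^2]=\E[2H-1;H<\infty]-2(1-\beta)+1=v$.

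Finally, let $a(X,z)$ be the probability that a chain started at $z$ and following $X$ ends at $X_t$. Then $p(X)=\int a(X,z)\,\pi(\dd z)$ and
\[
\Prob(H=\infty\mid X,Z)=\prod_{n\ge1}\{1-a(X,Z_n)\}.
\]
If $p(X)=0$, the product is almost surely $1$. If $p(X)>0$ and $R$ is ergodic, Birkhoff's theorem gives $\sum_na(X,Z_n)=\infty$ almost surely, so the product is $0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rn}]
By Theorem~\ref{thm:main}, $\Prob(X_t\in\mathcal S,H<\infty)=\int_{\mathcal S}h\,\dd\pi=0$. So $\{H=\infty\}=\{X_t\in\mathcal S\}$ almost surely, which gives the decomposition. The set $\{h=0\}\setminus\mathcal S$ is $\mu_t$-null, hence $\pi$-null, and $h>0$ if and only if $q>0$. When $\beta=0$, $\int(h-1)\,\dd\mu_t=\int h^2\,\dd\pi-1=\chi^2(\mu_t\|\pi)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bounds} (Bounds decreasing to the divergence)}
The following lemma collects standard arguments; see \citet{burda} for the monotonicity and \citet{blanchet} for the debiasing.

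\begin{lemma}\label{lem:convex}
Let $\xi_1,\xi_2,\dots$ be independent copies of an integrable vector $\xi$ with values in a closed convex set. Let $\psi$ be continuous, convex and non-negative on this set. Then $c_m=\E[\psi(\bar\xi_m)]$ is non-increasing in $m$ and at least $\psi(\E\xi)$. If $c_1<\infty$, then $c_m\to\psi(\E\xi)$, and the estimator \eqref{eq:debias} satisfies
\[
\E\,\hat\psi[\xi]=\psi(\E\xi),\qquad \E\big|\hat\psi[\xi]\big|\le2c_1.
\]
\end{lemma}
\begin{proof}
The mean $\bar\xi_{m+1}$ is the average of its $m+1$ leave-one-out means. Jensen's inequality then gives both $c_{m+1}\le c_m$ and the lower bound.

Suppose that $c_1<\infty$. We have $\psi(\bar\xi_m)\to\psi(\E\xi)$ almost surely. Also $0\le\psi(\bar\xi_m)\le m^{-1}\sum_{i\le m}\psi(\xi_i)$, and the right side converges in $L^1$. The sequence is therefore uniformly integrable, and $c_m\to\psi(\E\xi)$.

Given $\Lambda=l$, the term in braces in \eqref{eq:debias} is non-negative with mean $c_{2^{l-1}}-c_{2^l}$. So the quantity subtracted from $\psi(\xi_1)$ is non-negative, with mean
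\[
\sum_{l\ge1}(c_{2^{l-1}}-c_{2^l})=c_1-\psi(\E\xi)\le c_1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
We work at a state $y$ with $0<h(y)<\infty$, and drop the argument $y$ from $h$ and $q$.

\emph{Monotonicity, convergence and cost.} We have $\E_y[\hat D_m]=q\,\E_y[\Phi(\bar G_m,\bar S_m)]$. Apply Lemma~\ref{lem:convex} on $[1,\infty)^2$ and use \eqref{eq:block}. This quantity is then non-increasing in $m$ and at least $q\,\Phi(1/q,h/q)=\Phi(1,h)$. It converges to $\Phi(1,h)$ if it is finite for $m=1$. Integrating and using \eqref{eq:Df} gives all the inequalities in \eqref{eq:chain} except the last. Dominated convergence gives the limit when $U_1<\infty$.

Deciding whether $N>0$ takes $2t$ steps. With probability $q$ we then draw $m$ blocks, each of mean cost $\{2t+(t+1)h\}/q$. Since $\pi(h)\le1$, the cost bound follows.

\emph{The last inequality in \eqref{eq:chain}.} Both $f$ and $g$ are non-increasing on $(0,1]$ and non-decreasing on $[1,\infty)$. If $a\ge b\ge1$, then $\Phi(a,b)=a\,g(b/a)\le a\,g(1/a)=f(a)$. If $b\ge a\ge1$, then $\Phi(a,b)\le b\,f(1/b)=g(b)$. Hence
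\begin{equation}\label{eq:split}
\Phi(G,S)\le f(G)+g(S).
\end{equation}
Since $G$ is geometric, $q\,\Prob_y(G\ge n)=\Prob_y(G=n)$, and so $q\,\E_y[f(G)]=\E_y[\nabla f(G)]$. By \eqref{eq:moment},
\[
\int q\,\E_y[g(S)]\,\pi(\dd y)=\E_\pi[g(N);N>0]=\E[\nabla g(H);H<\infty].
\]
Adding $\beta f(0)=\E[\nabla g(H);H=\infty]$ gives the claim.

\emph{Rates.} Let $v_y=\Var_y(N)$, so that $\int v_y\,\pi(\dd y)\le v$. We may assume that $v<\infty$. Put $A=q\bar G_m$ and $B=q\bar S_m/h$. These variables are independent with mean $1$, they satisfy $A\ge q$ and $B\ge q/h$, and $\E_y[\hat D_m]=\E_y[\Phi(A,hB)]$. Moreover,
\[
\E_y[(A-B)^2]=\frac1m\Big\{(1-q)+\frac{q\,\E_y[N^2]}{h^2}-1\Big\}=\frac{q\,v_y}{mh^2}.
\]
It follows that
\[
\E_y\Big[\frac{A^2}B\Big]=1+\E_y\Big[\frac{(A-B)^2}B\Big]\le1+\frac{v_y}{mh},\qquad \E_y\Big[\frac{B^2}A\Big]\le1+\frac{v_y}{mh^2}.
\]
Let $\delta(y)=\E_y[\Phi(A,hB)]-\Phi(1,h)$. We use Jensen's inequality under the probability measures with densities $A$ and $B$, together with $\log(1+x)\le\sqrt x$. For the three divergences in turn,
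\begin{align*}
\delta(y)&=\E_y[A\log(A/B)]\le\log\E_y[A^2/B]\le\sqrt{v_y/(mh)},\\
\delta(y)&=h\,\E_y[B\log(B/A)]\le h\log\E_y[B^2/A]\le\sqrt{v_y/m},\\
\delta(y)&=h^2\big(\E_y[B^2/A]-1\big)\le v_y/m.
\end{align*}
Integrate against $\pi$ and apply the Cauchy--Schwarz inequality to the first two lines. For the first, use also $1/h\le1/q=\E_y[G]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:unbiased} (Unbiased weights and divergences)}
Outside $\mathcal S$, the law of $y$ is $h\pi$. So for almost every $y\notin\mathcal S$ we have $0<h<\infty$ and $q>0$, and every count and block terminates almost surely.

(i) Lemma~\ref{lem:convex} gives $\E_y\hat\psi_0[S]=q/h$ and $\E_y|\hat\psi_0[S]|\le2$. By independence, $\E_y[W]=1/h$. The function equal to $1/h$ outside $\mathcal S$ and to $0$ on $\mathcal S$ is a version of $\dd\pi/\dd\mu_t$.

(ii) Both $\psi_1$ and $\psi_2$ take values in $[0,2]$, and $\psi_1(u)-\psi_2(u)=(1-1/u)_+$. Lemma~\ref{lem:convex} gives $\E_y|T|\le8$ and $\E_y[T]=(1-1/h)_+$. Therefore
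\[
\E[T]=\beta+\int(h-1)_+\,\dd\pi=\|\mu_t-\pi\|_\tv.
\]

(iii) By Lemma~\ref{lem:convex}, \eqref{eq:split} and independence, $\E_y|\hat D|\le4\,\E_y[f(G)+g(S)]$. So $\hat D$ is integrable by \eqref{eq:integrable}. Also $\E_y[\hat D]=\Phi(1/q,h/q)\,q/h=\Phi(1,h)/h$. Integrating against $h\pi$ and adding $\beta f(0)$ gives \eqref{eq:Df}.

For the sufficient condition, note that $h^2/q=q\,\E_y[S]^2\le\E_y[N^2]$, that $\E_y[G^2]\le2/q^2$, and that $q^{-3}\le\E_y[G^3]$. Therefore
\begin{align*}
\int h\,\E_y[G^2]\,\dd\pi&\le2\Big(\int\frac{h^2}q\,\dd\pi\int q^{-3}\,\dd\pi\Big)^{1/2}\le2\big(\E_\pi[N^2]\,\E_\pi[G^3]\big)^{1/2},\\
\int h\,\E_y[S^2]\,\dd\pi&=\int q\,\E_y[S]\,\E_y[S^2]\,\dd\pi\le\int q\,\E_y[S^3]\,\dd\pi=\E_\pi[N^3].
\end{align*}
By \eqref{eq:moment}, $\E_\pi[N^2]\le\E_\pi[N^3]\le3\,\E[H^2;H<\infty]$. This proves \eqref{eq:integrable}.

Finally, $\E[2^\Lambda]=4$, and a count costs no more on average than a block. The mean cost of each estimator is thus at most a constant times $t\int(h+h^2)q^{-1}\dd\pi$. This is finite under the stated condition, because $\int h^2q^{-1}\dd\pi\le\E_\pi[N^2]$ and $\int hq^{-1}\dd\pi\le(\E_\pi[N^2]\,\E_\pi[G])^{1/2}$. \qed

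\section{Proof of Theorem~\ref{thm:cost} (Dimension-free cost)}
Let $h_L(y)=\E_y[\min(N,L)]$, which is defined for every $y$. Set $\tau(y)=(1-1/h_L(y))_+$, with $\tau(y)=0$ if $h_L(y)=0$.

\emph{Step 1: truncation.} We show that
\begin{equation}\label{eq:trunc}
\mu_t(\tau)\le\|\mu_t-\pi\|_\tv\le\mu_t(\tau)+\Prob(H>L).
\end{equation}
Summing \eqref{eq:main} over $n\le L$ shows that $\mu_t-h_L\pi$ is a non-negative measure of mass $\Prob(H>L)$. Hence, for any set $A$,
\[
\mu_t(A)-\pi(A)\le\int(h_L-1)_+\,\dd\pi+\Prob(H>L).
\]
The integral equals $\int\tau h_L\,\dd\pi\le\mu_t(\tau)$, which gives the second inequality in \eqref{eq:trunc}. For the first, let $\mu_t=h^\circ\pi+\nu$ be the Lebesgue decomposition. Then $h_L\le h^\circ$ $\pi$-almost everywhere and $\tau\le1$. So
\[
\mu_t(\tau)\le\int(h^\circ-1)_+\,\dd\pi+\nu(\mathcal X)=\|\mu_t-\pi\|_\tv.
\]

\emph{Step 2: a bound uniform in $y$.} We show that, for $m\ge L$,
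\begin{equation}\label{eq:V}
\E_y\big[\{V_m-\tau(y)\}^2\big]^{1/2}\le3\sqrt{L/m}.
\end{equation}
Write $\eta=h_L(y)$, $J=J_m$ and $\Sigma=\sum_{i\le J}\min(N_i,L)$. Each truncated count has variance at most $L\eta$. Also $J$ is a bounded stopping time and $\Sigma\le m+L$. Wald's identities give
\[
\E_y[(\Sigma-\eta J)^2]\le L\eta\,\E_y[J]=L\,\E_y[\Sigma]\le2Lm.
\]
Let $a=J/m$ and $b=\min(\Sigma,m)/m$. Then $|b-\eta a|\le(|\Sigma-\eta J|+L)/m$, whose $L^2$ norm is at most $3\sqrt{L/m}$. Since $|V_m-\tau(y)|=|a-\min(1,1/\eta)|$, it remains to check that
\[
|a-\min(1,1/\eta)|\le|b-\eta a|.
\]
By the definition of $J$, we have $\max(a,b)=1$. There are four cases.
\begin{itemize}
\item If $b=1$ and $\eta\ge1$, the left side is $|1-\eta a|/\eta$.
\item If $b=1$ and $\eta<1$, it is $1-a\le1-\eta a$.
\item If $a=1$ and $\eta\ge1$, it is $1-1/\eta\le\eta-1\le\eta-b$.
\item If $a=1$ and $\eta<1$, it is $0$.
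\end{itemize}
This proves \eqref{eq:V}.

\emph{Step 3: error and cost.} The mean of $\hat T$ telescopes to $\E[V_{m_\ell}]$. By \eqref{eq:V}, this is within $3\cdot2^{-\ell}\le\varepsilon/2$ of $\mu_t(\tau)$. Again by \eqref{eq:V}, and since $0\le V_{m_0}\le1$, the difference at level $l$ has second moment at most $81\cdot4^{-l}$. Hence
\[
\Var(\hat T)\le\sum_{l=0}^\ell\frac{81\cdot4^{-l}}{n_l}\le\frac{\varepsilon^2}4.
\]
Together with \eqref{eq:trunc}, this gives the error bound.

To compute $V_m$, we stop each count at $L$, and stop altogether once the running total reaches $m$. This uses at most $m$ executions of the first two stages of Algorithm~\ref{alg:N} and at most $m$ passes through the loop of the third. The same simulation determines $V_{m'}$ for all $m'\le m$. Including the draw of $y$, it takes at most $(4t+1)m$ steps. The total is at most
\[
(4t+1)\sum_{l=0}^\ell n_lm_l\le(4t+1)L\big\{324(\ell+1)^2\varepsilon^{-2}+4^{\ell+1}\big\},
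\]
and $2^\ell\le12/\varepsilon$. \qed

\section{Proof of Theorem~\ref{thm:lower} (Lower bound)}
\emph{The instances.} Let $\mathcal X=\{1,\dots,n\}$ with $n$ even. Let $\pi$ be uniform, $\mu_0=\delta_1$ and $R(x,\cdot)=\pi$. Take signs $\sigma\in\{\pm1\}^n$ summing to zero, and let
\[
\theta\in\{0,16\varepsilon\},\qquad \eta=\frac{3\log(1/\varepsilon)}{2L},
\]
so that $\theta\le1/2$ and $\eta\le1/4$. Define the symmetric kernels
\[
K(x,z)=\frac{1+\theta\sigma_x\sigma_z}n,\qquad K^\circ(x,z)=\frac{1+\theta\sigma_x\sigma_z/(1-\eta)}n.
\]
Then $K(x,\cdot)=\eta\pi+(1-\eta)K^\circ(x,\cdot)$ and $\|\mu_1-\pi\|_\tv=\theta/2$.

In the coupling, equal states move together. Distinct states jump to a common uniform point with probability $\eta$, and otherwise move independently by $K^\circ$. A chain at $y\ne x$ that follows a move from $x$ to $x'$ therefore draws from
\[
c\,\delta_{x'}+(1-c)K^\circ(y,\cdot),\qquad c=\frac{\eta}{1+\theta\sigma_x\sigma_{x'}}\ge\frac{2\eta}3.
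\]
Thus $p(X)\ge2\eta/3$ and $\Prob(H>L)\le e^{-2\eta L/3}=\varepsilon$, as required.

\emph{Reduction to testing.} Draw $\sigma$ uniformly. Let $P_0$ and $P_1$ be the laws of the algorithm's transcript, including its internal randomness, for $\theta=0$ and $\theta=16\varepsilon$. The true distance is $0$ in the first case and $8\varepsilon$ in the second. By Markov's inequality, comparing the output with $4\varepsilon$ identifies $\theta$ with error probability at most $1/4$. So $\|P_1-P_0\|_\tv\ge1/2$, and Pinsker's inequality gives $\kl(P_1\|P_0)\ge1/2$.

\emph{Information in one query.} Under $P_0$, the law of an answer depends only on the query. Under $P_1$, condition on the past transcript, on the current query, and on the signs of the $j\le4Q$ states that have appeared in them. By convexity, conditioning on these signs can only increase the expected divergence of the answer.

The likelihood of the past depends on no other signs. The remaining signs are therefore uniform among balanced completions, and each has conditional mean at most $j/(n-j)$ in absolute value. Hence a draw from $K(y,\cdot)$ or $K^\circ(y,\cdot)$ at a queried state $y$ has a conditional law $\nu$ with
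\[
\kl(\nu\|\pi)\le\chi^2(\nu\|\pi)\le\frac jn+\frac{j^2}{(n-j)^2}=o(1),
\]
uniformly as $n\to\infty$ with $Q$ fixed. This handles queries to $K=K^*$.

A query to $F_1$ or $F_1'$ from equal states is uninformative. From distinct states, the conditional law of the answer is $c\,\delta_{x'}+(1-c)\nu$ under $P_1$, and $\eta\,\delta_{x'}+(1-\eta)\pi$ under $P_0$. We have $|c-\eta|\le2\eta\theta$. By the log-sum inequality, the divergence between these laws is at most
\[
\kl\big(\mathrm{Ber}(c)\,\|\,\mathrm{Ber}(\eta)\big)+\kl(\nu\|\pi)\le\frac{(c-\eta)^2}{\eta(1-\eta)}+o(1)\le6\eta\theta^2+o(1).
\]
The chain rule now gives $1/2\le6Q\eta(16\varepsilon)^2+o(1)$. Letting $n\to\infty$ proves the theorem. \qed

\section{Proofs of Propositions~\ref{prop:moments} and~\ref{prop:mh}}
\begin{proof}[Proof of Proposition~\ref{prop:moments}]
(i) We use an operator comparison in the manner of \citet{leon}. Fix $X$, write $p=p(X)$, and let $b=\{1-a(X,\cdot)\}^{1/2}$, with $a$ as in the proof of Theorem~\ref{thm:main}. On $L^2(\pi)$, let $B$ be multiplication by $b$ and let $\Pi$ be the projection onto constants. Then
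\[
\Prob(H>n\mid X)=\langle b,(BRB)^{n-1}b\rangle,\qquad \|b\|^2=\|B\Pi B\|=1-p.
\]
The operator $R-(1-\lambda)\Pi$ acts as $\lambda$ on constants and as $R$ on centred functions. Both subspaces are invariant, so its norm is at most $\lambda$. Hence $\|BRB\|\le(1-\lambda)(1-p)+\lambda=1-(1-\lambda)p$, which proves (i).

(ii) Let $k$ be the transition density, and let $r=k(X_{t-1},X_t)/k(Y_{t-1},X_t)$. Under a maximal coupling, $\Prob(Y_t=X_t\mid X,Y_{0:t-1})=\min(1,1/r)$. So $p(X)=\E[\min(1,1/r)\mid X]>0$, and (i) gives $\beta=0$. Positivity of $k$ makes $\pi$ and $\mu_t$ equivalent, so Assumption~\ref{ass:reach} holds.

By Jensen's inequality, $\E[1/p(X)]\le1+\E[(r-1)_+]$. Given $X_{t-1}=x$ and $Y_{t-1}=y$, write $\chi^2=\chi^2(K(x,\cdot)\|K(y,\cdot))$ and view $r$ as a function of the next state $z$. The conditional mean of $(r-1)_+$ is
\[
\int r(r-1)_+\,K(y,\dd z)=\int\{(r-1)_+^2+(r-1)_+\}\,K(y,\dd z)\le\chi^2+\tfrac12\sqrt{\chi^2}.
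\]
Thus $\E[1/p(X)]\le1+\kappa+\sqrt\kappa/2$. Summing (i) over $n$ gives $\E[H-1]\le\E[1/p(X)-1]/(1-\lambda)$, which is the bound on $v$. Finally, $q(Y_t)=\Prob(X_t=Y_t\mid Y_t)$ and $\E_\pi[G]=\E[1/q(Y_t)]$. The same argument with $X$ and $Y$ exchanged bounds this expectation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mh}]
The kernel is reversible, so $K^*=K$. Let $\phi_x$ be the proposal density from $x$, and let $\alpha>0$ be the acceptance probability.

To follow a move from $y$ to $y'$, first draw the proposal $\xi$ and the uniform $U$ of the leading chain from their conditional law. If $y'\ne y$, then $\xi=y'$ and $U$ is uniform on $(0,\alpha(y,y'))$. If $y'=y$, draw $\xi\sim\phi_y$ and a uniform $U$ repeatedly until $U\ge\alpha(y,\xi)$. The follower, at $x$, proposes $\xi$ with probability $\min\{1,\phi_x(\xi)/\phi_y(\xi)\}$. Otherwise it proposes the image of $\xi$ under the reflection, in the metric $\Sigma^{-1}$, that exchanges $m(x)$ and $m(y)$. It accepts or rejects using $U$.

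The two proposals coincide with density $\min(\phi_x,\phi_y)$, and the reflection is an involution that exchanges the two residual densities. The joint law is therefore the same whichever chain leads. So this procedure simulates both $F_s$ and $F'_s$.

Suppose that $X$ moves at some step $s$. From any state, a follower has positive probability of proposing and accepting $X_s$, and it then stays with $X$. Thus $p(X)>0$. Since $K(x,A)>0$ for all $x$ whenever $\pi(A)>0$, the kernel is ergodic and $\pi\ll\mu_t$. Theorem~\ref{thm:main} then gives $H<\infty$ almost surely on the event that $X$ moves. Conversely, each $Y^n_t$ is independent of $X_0$ and has the atomless law $\pi$. So $H=\infty$ almost surely on the event that $X$ never moves. This identifies $\{H=\infty\}$ and proves (i).

For (ii), let $\bar\alpha(y)=K(y,\{y\})$. We have shown that $\mu_t=h\pi+\bar\alpha^{\,t}\mu_0$. The backward path is constant with probability $\bar\alpha(y)^t$, and $\E[w(\zeta)]/w(y)=(\dd\mu_0/\dd\pi)(y)$. The added term therefore has mean $\bar\alpha(y)^t(\dd\mu_0/\dd\pi)(y)$, as required.
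\end{proof}

\end{document}
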